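# A Short Proof of the Ghodrat–Marquez Theorem on Event-Triggered $\mathcal L_p$ Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghodrat and Marquez introduced a triggering condition with two dynamic variables and showed, under Lyapunov-type assumptions, that it preserves a prescribed $\mathcal L_p$-gain and asymptotic stability. This paper gives a short, self-contained proof with the same design constants, gain and bias. The conclusions follow from one bound on the integral of the triggering function and from uniform continuity of the state. The original conventions are retained: unless the system obeys global growth bounds, the design uses bounds on the initial state and the disturbance amplitude, and for Lyapunov stability the thresholds are scaled with the initial state. A separate argument shows that, for a given disturbance bound, one design serves all initial states, and that fixed summable thresholds need no scaling.

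## 1 Introduction

An event-triggered controller transmits only when a monitored condition calls for an update. It must deliver the required closed-loop performance, and it must keep its updates apart in time. The state-dependent rule of [11] does both for undisturbed systems, and the dynamic rules of [7, 9] postpone events further. Under disturbances, however, rules of this kind may lose their positive minimum inter-event time or exhibit Zeno behaviour [2].

There are two standard remedies. One adds a constant to the threshold [2], which in general leaves only practical stability. The other enforces a waiting time after each event [1, 3, 10]. Extending their local result [6], Ghodrat and Marquez [5] proposed a triggering condition (TC) whose threshold stays above a constant for a time $\hat\tau$ after each event and is integrable otherwise. Their main result, [5, Theorem 1], states that the resulting event-triggered system (ETS) has $\mathcal L_p$-gain at most a prescribed $\mu_d$ and a globally asymptotically stable origin. Its proof, the only earlier one known to us, combines several Lyapunov calculations, a double-integral estimate of the sampling error and a Riccati comparison. The proof that the state converges is omitted there.

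*Statement of contributions:* We reprove this theorem, including convergence, without using any result of [5].

*Simpler proof.* We bound the integral of the triggering function directly (Lemma 3). The bound turns one Lyapunov calculation into one energy inequality, which gives the gain, boundedness and stability. A bounded solution is uniformly continuous, and this property both separates the events and gives convergence.

*Scope.* Two conventions of [5] are made explicit in Theorem 1. First, $\hat\tau$ is computed from Lipschitz constants that may depend on the initial state and the disturbance amplitude. The disturbance is therefore bounded unless these constants are global. Second, Lyapunov stability is obtained after scaling the thresholds with the initial state. Theorem 2, which is not needed for Theorem 1, removes the dependence of $\hat\tau$ on the initial state. For fixed summable thresholds it also removes the scaling.

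*Notation.* $\|\cdot\|$ is the Euclidean norm, $\|d\|_\infty$ is the essential supremum of $\|d(t)\|$, and $\mathscr B_\rho$ is the closed ball of radius $\rho$ about the origin. The exponent conjugate to $p$ is $q$. Class-$\mathcal K_\infty$ functions are extended by zero to negative arguments, and differential relations hold almost everywhere. Besides the inequalities of Gronwall, Hölder and Young ($ab\le a^q/q+b^p/p$), we use Barbălat's lemma [4, Theorem 1]: a uniformly continuous function that is integrable on $[t_0,\infty)$ tends to zero.

## 2 Event triggered control system

The plant is
$$
\dot\xi=f(\xi,d)+g(\xi)u,\qquad z=h(\xi,d),\qquad \xi(t_0)=\xi_0\in\mathbb R^n, \tag{1}
$$
with disturbance $d\in\mathcal L_p$ and feedback law $\gamma$. The maps $f,g,h,\gamma$ are locally Lipschitz, and $f(0,0)=0$, $h(0,0)=0$. On $[t_k,t_{k+1})$ the input is held at $\gamma(\xi(t_k))$, and the sampling error is $\varepsilon(t)=\xi(t_k)-\xi(t)$. Put
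$$
f_c(\xi,d)=f(\xi,d)+g(\xi)\gamma(\xi),\qquad \Delta(\xi,\varepsilon)=g(\xi)\big(\gamma(\xi+\varepsilon)-\gamma(\xi)\big).
$$
The ETS is
$$
\dot\xi=f_s(\xi,\varepsilon,d):=f_c(\xi,d)+\Delta(\xi,\varepsilon),\qquad t_{k+1}=\inf\{t>t_k:\Phi(t^-)\ge0\}, \tag{2}
$$
where $\inf\emptyset=\infty$ and $\Phi$ is defined in Section 3. Since $\Phi$ can jump, we write $\ge0$ where [5] writes $=0$. This ensures that $\Phi\le0$ between events, as is used throughout [5].

Solutions are maximal Carathéodory solutions on an interval $[t_0,T)$, with finitely many events in each compact subinterval. Thus $T=\infty$ excludes both finite escape and Zeno behaviour. The ETS has *$\mathcal L_p$-gain $\le\mu_d$* if there are a positive semi-definite function $\beta$ and a constant $\eta$ such that
$$
\int_{t_0}^t\|z\|^p\le\mu_d^p\int_{t_0}^t\|d\|^p+\beta(\xi_0)+\eta\qquad\text{for all }t\ge t_0. \tag{3}
$$

## 3 Event-triggering mechanism

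This section recalls the event-triggering mechanism (ETM) of [5]. Its TC is determined by
$$
\Phi=\varphi(\xi,\varepsilon)-k_1\phi_1-k_2\phi_2,\qquad k_1,k_2>0. \tag{4}
$$

**Assumption 1.** There are positive definite, radially unbounded $C^1$ functions $V_s,V_c$, positive constants $\mu,c_i,\bar c_i$, and $p\in[1,\infty)$ such that

(i) $\nabla V_s(\xi)\cdot f_s(\xi,\varepsilon,d)\le-c_1\|\xi\|^p+c_2\|\varepsilon\|^p+c_3\|d\|^p$,

(ii) $\nabla V_c(\xi)\cdot f_c(\xi,d)\le\mu^p\|d\|^p-\|z\|^p$,

(iii) $V_s(\xi)\le\bar c_1\|\xi\|^p$, $V_c(\xi)\le\bar c_2\|\xi\|^p$ and $\|\nabla V_c(\xi)\|\le\bar c_3\|\xi\|^{p-1}$.

The triggering function is
$$
\varphi(\xi,\varepsilon)=-c_1\sigma\|\xi\|^p+c_2\|\varepsilon\|^p+\lambda\nabla V_c(\xi)\cdot\Delta(\xi,\varepsilon). \tag{5}
$$
As in [5, Remark 4], the parameters $\sigma\in(0,1)$, $\lambda>0$ and $\mu_d$ satisfy
$$
B_1:=c_1\sigma-\frac{(\bar c_3\lambda)^q}{q}>0,\qquad B_3:=\lambda(\mu_d^p-\mu^p)-c_3>0. \tag{6}
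$$
For $p=1$ the formulas are read as limits, so the first condition means $\bar c_3\lambda\le1$ and $B_1=c_1\sigma$.

Let $V=V_s+\lambda V_c$. Adding (i) to $\lambda$ times (ii) gives, along (2),
$$
\dot V\le-c_1(1-\sigma)\|\xi\|^p-\lambda\|z\|^p+(\lambda\mu_d^p-B_3)\|d\|^p+\varphi. \tag{7}
$$

Given $\hat\tau>0$, let $\hat t_k=t_k+\hat\tau$. We call $[t_k,\min\{\hat t_k,t_{k+1}\})$ an *early phase* and $[\hat t_k,t_{k+1})$, which may be empty, a *late phase*. With $\alpha_1,\alpha_2\in\mathcal K_\infty$, the dynamic variables obey
$$
\dot\phi_1=-\alpha_1(\phi_1)+k_2\phi_2-\varphi, \tag{8}
$$
$$
\dot\phi_2+\alpha_2(\phi_2)=\begin{cases}\alpha_2(\bar\delta)&\text{on early phases},\\ \dot\delta_k+\alpha_2(\delta_k)&\text{on late phases}.\end{cases} \tag{9}
$$
Here $\bar\delta>0$ is a constant and each $\delta_k$ is a positive, piecewise differentiable function. The pair $(\phi_1,\phi_2)$ is reset to $(r_k,s_k)$ when an early phase begins, and to $(\hat r_k,\delta_k(\hat t_k))$ when a late phase begins.

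**Assumption 2.** For $r\ge0$, $\alpha_1(r)\ge\nu r$ with $\nu=c_1(1-\sigma)/(\bar c_1+\bar c_2)$.

**Assumption 3.** We have $r_k,\hat r_k\ge0$, and there are constants $\theta_1,\theta_2,\theta_3,\bar\phi$ with
$$
\sum_k\int_{[\hat t_k,t_{k+1})}\delta_k\le\theta_1,\quad \sum_kr_k\le\theta_2,\quad \sum_k\hat r_k\le\theta_3,\quad \bar\delta\le s_k\le\bar\phi,\quad\delta_k\le\bar\phi .
$$

In [5], the bound $\theta_1$ belongs to the definition of $\delta_k$, and $\bar\phi$ appears as $\|\phi_2\|_\infty$. We write $\theta=k_2\theta_1+\theta_3$. The next two statements hold for every $\hat\tau>0$ and are proved in the Appendix.

**Proposition 1.** *Under Assumption 3, $\phi_1\ge0$ along every solution. Moreover, $\bar\delta\le\phi_2\le s_k$ on early phases and $\phi_2=\delta_k$ on late phases.*

**Lemma 1.** *Let Assumptions 1–3 hold, let $\|d\|_\infty\le\bar d$, and put $\nu_0=\nu/\max\{1,\lambda\}$. Between resets, $W=V(\xi)+\phi_1$ satisfies*
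$$
\dot W\le-\nu_0W+\lambda\mu_d^p\|d\|^p+k_2\phi_2, \tag{10}
$$
*and on $[t_0,T)$*
$$
W(t)\le e^{-\nu_0(t-t_0)}V(\xi_0)+C,\qquad C=\frac{\lambda\mu_d^p\bar d^{\,p}+k_2\bar\phi}{\nu_0}+\theta_2+\theta_3. \tag{11}
$$
*Hence solutions starting in $\mathscr B_\rho$ stay in $\mathscr B_{\bar\rho}$, where $\bar\rho=\max\{\|x\|:V(x)\le v_\rho+C\}$ and $v_\rho=\max_{\mathscr B_\rho}V$. There are $\lambda_1,\lambda_2,\lambda_3>0$ such that*
$$
\|f_s(\xi,\varepsilon,d)\|\le\lambda_1\|\xi\|+\lambda_2\|\varepsilon\|+\lambda_3\|d\|,\qquad\|\Delta(\xi,\varepsilon)\|\le\lambda_2\|\varepsilon\| \tag{12}
$$
*whenever $\xi,\xi+\varepsilon\in\mathscr B_{\bar\rho}$ and $\|d\|\le\bar d$. In particular, (12) holds along these solutions.*

To complete the design, take any positive $\lambda_i$ for which (12) holds along the solutions considered. Put $c=c_2+\lambda_2^p/p$, $E(s)=e^{\lambda_2s/2}$ and
$$
\psi(t)=\frac{2^{2p}(p-1)^{p-1}}{\lambda_2^pp^p}\Big(e^{\frac{\lambda_2pt}{2(p-1)}}-1\Big)^{p-1}\Big(e^{\frac{\lambda_2pt}{2}}-1\Big)=\Big(2\,\|E\|_{\mathcal L_p(0,t)}\|E\|_{\mathcal L_q(0,t)}\Big)^p. \tag{13}
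$$
The first expression is the definition in [5], and evaluating the two norms shows that the second equals it. The function $\psi$ increases continuously from $0$ to $\infty$. The time $\hat\tau>0$ of [5] is the largest number with
$$
c\lambda_1^p\psi(\hat\tau)\le B_1,\qquad c\lambda_3^p\psi(\hat\tau)\le B_3. \tag{14}
$$

**Remark 1.** Call $d\in\mathcal L_p$ *admissible* if $\|d\|_\infty<\infty$, or if (12) holds for all values of its arguments. These are the cases in which the $\lambda_i$ of [5] are finite, so that its ETM is defined; see [5, Lemma 2 and Remark 3].

**Remark 2.** For $\lambda\le1$, $\bar\rho$ is the radius of [5, Lemma 1]. The proof there uses $V\le(\bar c_1+\bar c_2)\|\xi\|^p$, which in general needs the factor $\max\{1,\lambda\}$. This correction does not restrict Theorem 1, which allows any $\lambda_i$ satisfying (12) along the solution.

## 4 Main results

### 4.1 Uniform isolation of triggering instants

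An event in an early phase requires the state to move by a fixed amount. Uniform continuity is therefore enough to separate the events.

**Lemma 2.** *Let Assumptions 1 and 3 hold, let $\hat\tau>0$, and let $d$ be admissible. If $\xi$ is bounded on $[t_0,T)$, then $\xi$ is uniformly continuous, $\inf_k(t_{k+1}-t_k)>0$, and $T=\infty$.*

*Proof.* Both $\xi$ and $\xi+\varepsilon$ stay in a compact set. By admissibility and (5), there is a constant $M$ with
$$
\|\dot\xi\|\le M(1+\|d\|^p),\qquad \varphi\le M\|\varepsilon\|.
$$
Since $\|d\|^p$ is integrable, $\xi$ is uniformly continuous. Choose $\tau\in(0,\hat\tau)$ such that $M\|\xi(t)-\xi(s)\|\le k_2\bar\delta/2$ whenever $|t-s|\le\tau$. By Proposition 1, $\Phi\le-k_2\bar\delta/2$ as long as $t-t_k\le\tau$. Hence $t_{k+1}-t_k\ge\tau$.

If $T$ were finite, there would be finitely many events and $\xi$ would have a limit at $T$. Also $\phi_1$ would be bounded, because $\phi_1\ge0$ and $\dot\phi_1\le k_2\phi_2-\varphi$. The solution could then be continued, contradicting maximality. $\square$

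**Remark 3.** Under the hypotheses of Lemma 1, all solutions with $\|\xi_0\|\le\rho$ and $\|d\|_\infty\le\bar d$ have a common bound on $\|\xi\|$ and $\|\dot\xi\|$. For a given $\hat\tau$, one $\tau$ therefore serves them all. This is the robust semi-global event-separation property of [2].

### 4.2 $\mathcal L_p$-gain performance

In (7), only the term $\varphi$ remains to be controlled. The next lemma bounds its integral.

**Lemma 3.** *Let Assumptions 1 and 3 and (14) hold, and let (12) hold along a solution. Then, for $t_0\le t<T$,*
$$
\int_{t_0}^t\varphi\le B_3\int_{t_0}^t\|d\|^p+\theta. \tag{15}
$$

*Proof.* Split $[t_0,t)$ into its finitely many phases $I$, the last of which may be cut short.

On a late phase, (8) and Proposition 1 give $\varphi\le k_2\delta_k-\dot\phi_1$, and so $\int_I\varphi\le k_2\int_I\delta_k+\hat r_k$. These contributions total at most $\theta$.

On an early phase, shift time so that $I=[0,\ell)$ with $\ell\le\hat\tau$, and write $|\cdot|_p$, $|\cdot|_q$ for the norms on $I$. Let $w=\lambda_1\|\xi\|+\lambda_3\|d\|$. Since $\varepsilon(0)=0$ and $\|\dot\varepsilon\|\le\lambda_2\|\varepsilon\|+w$, Gronwall's inequality gives
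$$
\|\varepsilon(s)\|\le\int_0^sE(s-r)^2\,w(r)\,dr\le E(s)\,|E|_q\,|w|_p. \tag{16}
$$
The second step bounds one factor $E(s-r)$ by $E(s)$ and applies Hölder's inequality to the rest. Take the $\mathcal L_p$ norm of (16) and use $|w|_p\le2\max\{\lambda_1|\xi|_p,\lambda_3|d|_p\}$. By (13) and (14),
$$
c\,|\varepsilon|_p^p\le c\,\psi(\ell)\max\{\lambda_1^p|\xi|_p^p,\lambda_3^p|d|_p^p\}\le B_1|\xi|_p^p+B_3|d|_p^p .
$$
The last term of (5) is at most $(\lambda\bar c_3\|\xi\|^{p-1})(\lambda_2\|\varepsilon\|)$, so Young's inequality gives $\varphi\le c\|\varepsilon\|^p-B_1\|\xi\|^p$. Therefore $\int_I\varphi\le B_3\int_I\|d\|^p$. Summing over the phases proves (15). $\square$

We can now prove [5, Theorem 1], with its conventions written out.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\xi_0\in\mathbb R^n$, and let $d$ be admissible. Use the ETM of Section 3, with $\hat\tau$ computed from any $\lambda_i$ that satisfy (12) along the solution, for instance those of Lemma 1. Then:*

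*(a) The solution exists for all $t\ge t_0$, and $\inf_k(t_{k+1}-t_k)>0$.*

*(b) The ETS has $\mathcal L_p$-gain $\le\mu_d$. Specifically, for all $t\ge t_0$,*
$$
\int_{t_0}^t\|z\|^p\le\mu_d^p\int_{t_0}^t\|d\|^p+\frac{V(\xi_0)+k_2\theta_1+\theta_3}{\lambda}. \tag{17}
$$

*(c) $\xi(t)\to0$ as $t\to\infty$.*

*(d) If $d=0$ and, as in [5], $\delta_k$ and $\hat r_k$ are multiplied by $\lambda_0V_s(\xi_0)$ for a fixed $\lambda_0>0$, then the origin is globally asymptotically stable.*

*Proof.* Integrate (7) and insert (15). For $t_0\le t<T$,
$$
V(\xi(t))+c_1(1-\sigma)\int_{t_0}^t\|\xi\|^p+\lambda\int_{t_0}^t\|z\|^p\le V(\xi_0)+\lambda\mu_d^p\int_{t_0}^t\|d\|^p+\theta. \tag{18}
$$
The right side is bounded in $t$, and the three terms on the left are nonnegative.

The first term shows that $\xi$ is bounded, so Lemma 2 gives (a) and the uniform continuity of $\xi$. The third term gives (b). The second shows that the uniformly continuous function $\|\xi\|^p$ is integrable, and Barbălat's lemma gives (c).

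In (d), the scaling replaces $\theta$ by $\lambda_0V_s(\xi_0)\theta$, so (18) gives
$$
V(\xi(t))\le(1+\lambda_0\theta)V(\xi_0).
$$
(If $\xi_0=0$, the state stays at the origin whatever the sampling instants.) Since $V$ is continuous, positive definite and radially unbounded, the origin is stable. Together with (c), this proves (d). $\square$

**Remark 4.** Inequality (17) is exactly the estimate obtained in [5]. Assumption 2 and the bound $\theta_2$ enter only through Lemma 1, where they allow the $\lambda_i$ to be chosen in advance. Part (c) does not require $d=0$.

### 4.3 Comparison with the existing proof

The table lists the steps of [5] and what replaces them.

| Task | In [5] | Here |
|---|---|---|
| State bound | Exponentially weighted integrals against $d\phi_1$, integration by parts and a recursion (Lemma 1, Proposition 2) | The linear inequality (10) |
| Event separation | Successive relaxations of the TC, then a Riccati inequality for an auxiliary ratio and its integration (Lemma 3) | Uniform continuity |
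| Sampling error | Four auxiliary integrals, a weighted Hölder estimate and a double integral (Lemma 5) | The pointwise bound (16) |
| Gain and stability | One Lyapunov calculation for each phase and another for stability | The single inequality (18) |
| Convergence | Omitted | (18) and the same uniform continuity |

The explicit inter-event formula of [5, Lemma 3] is not part of the main theorem, and we do not rederive it.

Several ingredients come from earlier work. The function $V$, the two phases, and the idea of comparing the integral of $\|\varepsilon\|^p$ with those of $\|\xi\|^p$ and $\|d\|^p$ are from [5]. A related switch between a waiting phase and an event phase appears in [10]. The function $V+\phi_1$ and the sign argument for $\phi_1$ are Girard's [7]. The integral of the triggering function is the basis of the TC in [8]. Separation of events by a constant threshold is studied in [2], and the passage from integrability to convergence is classical [4, 12].

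### 4.4 Designs independent of the initial state

The proof of the theorem of [5] is complete. We now show that its two dependences on $\xi_0$ can be removed.

**Theorem 2.** *Let Assumptions 1–3 hold with constants independent of $\xi_0$ and $d$. Fix $t_0$, $\rho>0$ and $\bar d\ge0$, and compute $\hat\tau$ once from the $\lambda_i$ of Lemma 1.*

*(i) For every $\xi_0\in\mathbb R^n$ and every $d\in\mathcal L_p$ with $\|d\|_\infty\le\bar d$, conclusions (a) and (c) of Theorem 1 hold, and so does (3) for suitable $\beta$ and $\eta$.*

*(ii) Suppose also that the sequence $(\hat r_k)$ is fixed in advance, and that $\delta_k\le\delta$ for a fixed nonnegative integrable function $\delta$. Then, for $d=0$, the origin is globally asymptotically stable without any scaling.*

*Proof.* (i) Conclusion (a) follows from (11) and Lemma 2. By (11), $\xi(t)\in\mathscr B_{\bar\rho}$ for $t\ge t_0+T_0$, where
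$$
T_0=\nu_0^{-1}\ln\max\{1,V(\xi_0)/v_\rho\}.
$$
Thus (12) holds on every early phase that starts at or after $t_0+T_0$, and the estimate in Lemma 3 applies there. The other early phases have total length at most $T_0+\hat\tau$. On each of them, (8) gives $\int_I\varphi\le r_k+k_2\bar\phi\,|I|$. Hence (15) and (18) hold with $\theta$ replaced by
$$
\theta+\theta_2+k_2\bar\phi\,(T_0+\hat\tau).
$$
This gives (c) as before, and it gives (3) with $\beta(\xi_0)=(V(\xi_0)+k_2\bar\phi T_0)/\lambda$.

(ii) Only stability remains. We combine a short-time growth bound with a long-time decay bound, as is done in [13] for an exponential threshold. Let $d=0$, $\|\xi_0\|\le\rho$ and $L=\lambda_1+\lambda_2$.

On $[t_k,t_{k+1})$, the function $y=\|\xi(t_k)\|+\|\varepsilon\|$ satisfies $\|\xi\|\le y$ and $\dot y\le Ly$. Hence $\|\xi(t)\|\le e^{L(t-t_k)}\|\xi(t_k)\|$. On the late phase, (10) and (11) also give
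$$
V(\xi(t))\le(v_\rho+C)e^{-\nu_0(t-\hat t_k)}+k_2\int_{t_0}^te^{-\nu_0(t-s)}\delta(s)\,ds.
$$
The integral tends to zero as $t\to\infty$, by dominated convergence. So for each $b>0$ there is $S\ge\hat\tau$, independent of $k$ and $\xi_0$, such that $\|\xi(t)\|\le b$ for $t_k+S\le t<t_{k+1}$. Consequently
$$
\sup_{[t_k,t_{k+1})}\|\xi\|\le\max\{b,\;e^{LS}\|\xi(t_k)\|\}.
$$
Since $b$ is arbitrary, induction on $N$ shows that $\sup_{[t_0,t_N)}\|\xi\|\to0$ as $\xi_0\to0$, for each fixed $N$. Here $t_N=\infty$ if the $N$th event does not occur.

If $t_N<\infty$, then $t_N\ge t_0+N\tau$ with $\tau$ as in Remark 3. Applying (18) from the initial time $t_N$ gives, for $t\ge t_N$,
$$
V(\xi(t))\le V(\xi(t_N))+k_2\int_{t_0+N\tau}^\infty\delta+\sum_{k\ge N}\hat r_k.
$$
Choosing first $N$ large and then $\|\xi_0\|$ small makes $\sup_{t\ge t_0}\|\xi(t)\|$ as small as desired. $\square$

## 5 Example

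### 5.1 System model and triggering condition

Take $\dot\xi=\xi+u+d$, $z=\xi$, $\gamma(\xi)=-2\xi$ and $p=2$. Assumption 1 holds with $V_s=V_c=\xi^2$, $\mu=1$, $(c_1,c_2,c_3)=(1,8,2)$ and $(\bar c_1,\bar c_2,\bar c_3)=(1,1,2)$. The bounds (12) hold globally with $(\lambda_1,\lambda_2,\lambda_3)=(1,2,1)$.

Choose $\sigma=1/2$, $\lambda=1/4$, $\mu_d=4$ and $\alpha_1(r)=\alpha_2(r)=r$. Then $B_1=3/8$, $B_3=7/4$, $c=10$ and $\psi(t)=(e^{2t}-1)^2$, so $\hat\tau=\frac12\ln(1+\sqrt{3/80})$. For thresholds satisfying Assumption 3 and any $d\in\mathcal L_2$, bounded or not, Theorem 1 gives separated events, $\xi(t)\to0$ and
$$
\int_{t_0}^tz^2\le16\int_{t_0}^td^2+5\xi_0^2+4\theta.
$$

### 5.2 Role of the threshold conventions

The same system shows that Lyapunov stability needs some restriction on how the thresholds vary with $\xi_0$, such as the one in Theorem 1(d) or Theorem 2(ii). Let $t_0=0$, $d=0$, $k_2=1$, $s_k=\bar\delta=10$ and $r_k=\hat r_k=0$. For $0<\xi_0<1/4$, put $S=\ln(1/\xi_0)$ and $\delta_k(t)=10e^{-2|t-S|}$. Assumption 3 holds with $\theta_1=\bar\phi=10$, whatever the value of $\xi_0$.

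Until the first event after $t_0$, we have $\varepsilon(t)=\xi_0(e^t-1)$. For $t\le S$ this gives
$$
\varphi\le10\varepsilon^2<10e^{2(t-S)}\le\phi_2.
$$
Hence no event occurs in $(0,S]$, and $|\xi(S)|=1-2\xi_0>1/2$ however small $\xi_0$ is.

## 6 Conclusion

Under the assumptions and conventions of [5], its main theorem reduces to the integral bound (15). That bound yields the energy inequality (18), and uniform continuity of the state then gives both event separation and convergence. The design constants, gain and bias are unchanged. For a given disturbance bound, one value of $\hat\tau$ serves all initial states, and fixed summable thresholds give asymptotic stability without scaling.

## Appendix

*Proof of Proposition 1.* Between events $\Phi\le0$, so (8) gives $\dot\phi_1\ge-\alpha_1(\phi_1)-k_1\phi_1$. The right side is positive when $\phi_1<0$, and all reset values are nonnegative. Hence $\phi_1\ge0$.

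Since $\alpha_2$ is increasing, on an early phase (9) moves $\phi_2$ from $s_k$ towards the equilibrium $\bar\delta$ without crossing it. For the same reason, on a late phase $|\phi_2-\delta_k|$ is nonincreasing, and it starts at zero. $\square$

*Proof of Lemma 1.* Add (7) and (8), so that $\varphi$ cancels. Assumption 1(iii) gives $c_1(1-\sigma)\|\xi\|^p\ge\nu_0V$, and Assumption 2 gives $\alpha_1(\phi_1)\ge\nu_0\phi_1$. This proves (10). We have $W(t_0)=V(\xi_0)+r_0$, and since $\phi_1\ge0$, each later reset raises $W$ by at most $r_k$ or $\hat r_k$. Integrating (10) and using Assumption 3 gives (11).

By Assumption 1(i), $V_s$ is nonincreasing along $\dot\xi=f_c(\xi,0)$, which forces $f_c(0,0)=0$. Now (12) follows from $f_s=f_c+\Delta$, because $f_c$ and $\gamma$ are Lipschitz and $g$ is bounded on compact sets. $\square$
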